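\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\unif}{\mathsf{unif}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Near-uniform Lossy Compression with Receiver Side Information: Exact Output Laws and Multiple Encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
It is known that a Wyner-Ziv encoder operating near the optimal rate can have a near-uniform output. We strengthen this in two ways for memoryless sources on finite alphabets. First, we find the asymptotically least distortion when the encoder output must have exactly the law of a given function of the source block. At rates below the source entropy, an asymptotically optimal code can therefore be exactly as close to uniform as the best randomness extractor. Second, we treat any number of encoders, assuming that no group of sources is independent of the remaining sources together with the side information. The rates achievable with jointly near-uniform outputs are then exactly the points of the ordinary rate region at which no group exceeds its joint entropy. No G\'acs-K\"orner common information is needed. For two sources without side information, we identify a gap in the earlier achievability proof and give partial results. The general problem in that case remains open.
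\end{abstract}

\section{Introduction}
Channel codes for networks are usually analyzed for independent and uniform messages. If the outputs of the source encoders are jointly close to uniform in variational distance, every error bound from such an analysis carries over to the compressed sources. It is therefore natural to ask when this property can be had at no cost in rate or distortion.

For lossless compression, Han showed that optimal codes have outputs that are uniform in normalized divergence~\cite{Han}. Hayashi showed that this fails for variational distance~\cite{Hayashi}, and Watanabe et al.\ gave a version with side information~\cite{WMU}. Randomized remedies, and point-to-point lossy compression, were studied in~\cite{CB,VBCK}. The closest work is that of Vellambi, Kliewer and Bloch~\cite{VKB}. They proved that a near-uniform output is compatible with the Wyner-Ziv (WZ) limit. They also stated the analogous result for two encoders whose sources have non-trivial G\'acs-K\"orner common information, and left the other sources open. We prove the following for finite memoryless sources.

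\noindent$\bullet$ \underline{\emph{Wyner-Ziv problem:}} Let $p$ be the law of any function of $X^n$. The least distortion of a code whose output law is \emph{exactly} $p$ is $\sum_m p(m)\D(\frac1n\log\frac1{p(m)})+o(1)$, where $\D$ is the WZ distortion-rate function (Theorem~\ref{thm:WZ}). Near-uniform $p$ gives~\cite[Theorem~1]{VKB} at rates below $H(X)$. Above $H(X)$, no encoder output is near-uniform.

\noindent$\bullet$ \underline{\emph{Distributed problem with side information:}} Suppose that no group of sources is independent of the remaining sources together with the side information. For any number of encoders, joint near-uniformity then adds only the constraints $\sum_{j\in J}R_j\le H(X_J)$ to the rate region (Theorem~\ref{thm:multi}). For two dependent sources, any side information that is not independent of the pair suffices, however weak.

\noindent$\bullet$ \underline{\emph{Two sources without side information:}} The proof in~\cite{VKB} for this case has a gap, and our results here are partial. Suppose the source pmf has a positive non-singular $2\times2$ submatrix, which can happen with or without common information. Then small Hamming distortion and joint near-uniformity are incompatible if one encoder is linear or one source is recovered losslessly. They are incompatible for all codes under an unproved hypothesis on the communication complexity of inner product (Theorem~\ref{thm:no}). For the binary erasure source, which has no common information, they are compatible (Theorem~\ref{thm:bec}).

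The first result combines random coordinate permutations, as in Ahlswede's covering lemma~\cite{Ahlswede}, with integral flows. The second takes from~\cite{VKB} the idea of using an arbitrary good code as an outer code, so the rate region need not be known. The new step refines that code until a single random binning is both decodable~\cite{SW} and near-uniform~\cite{YAG}. The conditional converse uses subsampling in the manner of Goldwasser and Sipser~\cite{GS}.

Sections~\ref{sec:not} and~\ref{sec:def} fix the notation and the problem. Section~\ref{sec:main} contains the theorems and their proofs, and Section~\ref{sec:req} proves the lemmas on which they rest.

\section{Notation}\label{sec:not}
Alphabets are finite, logarithms are binary, $h$ is the binary entropy function, and $[M]=\{1,\dots,M\}$. For $J\subseteq[L]$ we write $J^c=[L]\setminus J$, $X_J=(X_j)_{j\in J}$, $R(J)=\sum_{j\in J}R_j$ and $M_J=\prod_{j\in J}M_j$. The variational distance is $\V(p,q)=\sum_m|p(m)-q(m)|$, and $\unif$ is the uniform pmf on the set at hand. If $p$ is a pmf on $[M]$ with $\V(p,\unif)\le v\le1$, then coupling and Fano's inequality give
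\begin{equation}
D_{KL}(p\|\unif)=\log M-H(p)\le\tfrac v2\log M+h(\tfrac v2).\label{eq:fano}
\end{equation}
For $u,v\in\{0,1\}^N$, $|u|$ is the Hamming weight, $\bar v$ is the bitwise complement, and $\ip uv=\sum_iu_iv_i$ is taken over the integers. A \emph{rectangle} is a set of pairs of the form $A\times B$.

\section{Problem Definition}\label{sec:def}
The tuple $(X_1,\dots,X_L,S)\sim\Q$ is drawn independently $n$ times. A code consists of deterministic encoders $f_j:\mc X_j^n\to[M_j]$ and a decoder $g:\prod_j[M_j]\times\mc S^n\to\hat{\mc X}^n$. Its output law $p$ is the joint pmf of $(f_j(X_j^n))_{j\in[L]}$. We are given finitely many distortion measures $d_k:\mc X_1\times\dots\times\mc X_L\times\hat{\mc X}\to[0,d_{\max}]$ and targets $\Delta=(\Delta_k)$. The $k$-th distortion of a code is the expected per-symbol value of $d_k$.

\begin{definition}
The rate region $\mc R(\Delta)$ consists of all $R\in[0,\infty)^L$ such that, for every $\ve>0$, some code has $\frac1n\log M_j\le R_j+\ve$ for all $j$ and distortions at most $\Delta_k+\ve$ for all $k$. The near-uniform region $\mc U(\Delta)$ is defined in the same way, with the further requirements $\frac1n\log M_j\ge R_j-\ve$ and $\V(p,\unif)\le\ve$.
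\end{definition}

The outputs of the encoders in $J$ have joint entropy at most $nH(X_J)$. Hence, by~\eqref{eq:fano},
\begin{equation}
\mc U(\Delta)\subseteq\mc R(\Delta)\cap\mc P,\qquad
\mc P=\{R\in[0,\infty)^L: R(J)\le H(X_J)\text{ for all }J\}.\label{eq:outer}
\end{equation}
The restriction to $\mc P$ is not stated in~\cite{VKB}, but it is needed there too.

\begin{definition}
The sources are \emph{anchored} if $I(X_J;X_{J^c},S)>0$ for every non-empty $J\subseteq[L]$.
\end{definition}

\section{Main Results}\label{sec:main}
\subsection{Wyner-Ziv Coding with a Prescribed Output Law}\label{sec:WZ}
Let $L=1$, with source $X$ and one distortion measure $d$. We may assume that $\Q_X$ has full support. Let $\D(r)=\min\{\Delta:r\in\mc R(\Delta)\}$. By the Wyner-Ziv theorem~\cite{WZ}, $\D$ is non-increasing and continuous on $[0,\infty)$, it is constant for $r\ge H(X)$, and $\D(0)$ is attained by a symbolwise estimate from $S$.

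\begin{theorem}\label{thm:WZ}
There is a sequence $\ve_n\to0$ with the following property. Let $\phi$ be any function on $\mc X^n$, let $p$ be the pmf of $\phi(X^n)$, and let $\D_n(p)$ be the least distortion of a length-$n$ code whose output law is exactly $p$. Then
\begin{equation}
\Big|\D_n(p)-\sum_{m:\,p(m)>0}p(m)\,\D\Big(\frac1n\log\frac1{p(m)}\Big)\Big|\le\ve_n.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Call $x\in\mc X^n$ \emph{typical} if its type is within variational distance $n^{-1/3}$ of $\Q_X$. Then $X^n$ is typical with probability $1-o(1)$, and each typical word has probability $2^{-nH(X)+o(n)}$. For an estimator $\psi:\mc S^n\to\hat{\mc X}^n$, put
\[
e_\psi(x)=\E\Big[\frac1n\sum_{i=1}^nd(x_i,\psi_i(S^n))\,\Big|\,X^n=x\Big].
\]
For a permutation $\sigma$ of the coordinates, the estimator $\psi^\sigma=\sigma\circ\psi\circ\sigma^{-1}$ satisfies $e_{\psi^\sigma}(\sigma x)=e_\psi(x)$.

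Fix $\gamma>0$ and write $\imath(m)=\frac1n\log\frac1{p(m)}$. These numbers are at most $\max_a\log(1/\Q_X(a))$. We therefore use Lemma~\ref{lem:est} of Section~\ref{sec:req} at only finitely many rates, and all estimates below are uniform in $\phi$.

\emph{Achievability.} We first choose the estimator $\psi_m=g(m,\cdot)$ for each message $m$.
\begin{itemize}
\item If $\imath(m)\ge4\gamma$, let $r(m)$ be the largest multiple of $\gamma$ not exceeding $\imath(m)-4\gamma$. Let $\psi_m=\psi^{\sigma_m}$, where $\psi$ is given by Lemma~\ref{lem:est}(a) at rate $r(m)$ and the $\sigma_m$ are independent uniform permutations.
\item Otherwise, let $r(m)=0$ and let $\psi_m$ be the symbolwise estimator attaining $\D(0)$.
\end{itemize}
In both cases $|r(m)-\imath(m)|\le5\gamma$. Put $G_m=\{x:e_{\psi_m}(x)\le\D(r(m))+3\gamma\}$. In the second case, $G_m$ contains all typical words when $n$ is large.

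We build the encoder $f$ on each typical type class $T$ separately. Let $N_m=|\phi^{-1}(m)\cap T|$, so that $N_m\le2^{n(H(X)-\imath(m)+\gamma)}$ for large $n$. For $x\in T$, define
\[
w(m,x)=\frac{N_m\,\mathbf 1\{x\in G_m\}}{|G_m\cap T|},\qquad \ell(x)=\sum_mw(m,x).
\]
Then $\sum_xw(m,x)=N_m$. Permutations act transitively on $T$, so $\E\,w(m,x)=N_m/|T|$ and $\E\,\ell(x)=1$. In the second case above, $w(m,x)$ is not random. In the first,
\[
w(m,x)\le2^{n(H(X)-\imath(m)+\gamma)}\,2^{-n(H(X)-r(m)-2\gamma)}\le2^{-n\gamma}.
\]
By independence, $\ell(x)$ has variance at most $2^{-n\gamma}$. Thus
\begin{equation}
\E|\ell(x)-1|\le2^{-n\gamma/2}.\label{eq:load}
\end{equation}

Consider the bipartite network in which message $m$ has capacity $N_m$, each $x\in T$ has capacity one, and $m$ is joined to the words of $G_m\cap T$. The weights $w(m,x)/\max\{1,\ell(x)\}$ form a feasible flow of value at least $|T|-\sum_x|\ell(x)-1|$. The capacities are integers, so there is an integral flow of at least this value. It assigns words $x$ to messages $m$ with $x\in G_m$. Assign the leftover words of $T$ so that each $m$ receives exactly $N_m$ words in total. On atypical words, set $f=\phi$.

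Words of one type are equiprobable, so $f(X^n)$ has pmf exactly $p$ for every choice of the permutations. By~\eqref{eq:load}, some choice gives the leftover words a total probability of at most $2^{-n\gamma/2}$. Therefore
\begin{equation}
\D_n(p)\le\sum_mp(m)\D(r(m))+3\gamma+o(1).\label{eq:up}
\end{equation}

\emph{Converse.} Take any code with output law $p$, and let $\psi_m=g(m,\cdot)$. For each $k\ge2$, at most $2^{n(k-1)\gamma}$ messages satisfy $(k-2)\gamma\le\imath(m)<(k-1)\gamma$. By Lemma~\ref{lem:est}(b), the probability that $X^n$ is typical and $e_{\psi_m}(X^n)\le\D(k\gamma)-\gamma$ for one of these messages is at most $2^{-n\gamma}$. Summing over the finitely many relevant $k$ gives
\begin{equation}
\D_n(p)\ge\sum_mp(m)\D(\imath(m)+2\gamma)-\gamma-o(1).\label{eq:down}
\end{equation}
Since $\D$ is uniformly continuous and $\gamma$ is arbitrary, \eqref{eq:up} and~\eqref{eq:down} prove the theorem.
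\end{IEEEproof}

\begin{corollary}
Let $0\le R<H(X)$ and $M=\lfloor2^{nR}\rfloor$. There are WZ codes with $M$ messages and distortion $\D(R)+o(1)$ whose variational distance from uniform equals, for every $n$, the minimum over all functions from $\mc X^n$ to $[M]$. The same holds with divergence in place of variational distance.
\end{corollary}
\begin{IEEEproof}
Both minima tend to zero, by Lemma~\ref{lem:bin}(b) and~\eqref{eq:fano}. For a minimizer $\phi$ of either quantity, it follows that $\imath(\phi(X^n))\to R$ in probability. Apply Theorem~\ref{thm:WZ} to $\phi$.
\end{IEEEproof}

\subsection{Near-uniform Distributed Coding with Side Information}
Random binning gives near-uniform outputs below the entropies of the binned variables, and is decodable above their conditional entropies. The next proof constructs variables for which a prescribed rate vector meets both conditions.

\begin{theorem}\label{thm:multi}
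For anchored sources and any number of encoders,
\[
\mc U(\Delta)=\mc R(\Delta)\cap\mc P.
\]
Moreover, let $R$ be an interior point of this set and let $\ve>0$. For all large $n$, there are codes with $M_j=\lfloor2^{nR_j}\rfloor$ and distortions at most $\Delta_k+\ve$, for which $\V(p,\unif)$ and $D_{KL}(p\|\unif)$ decay exponentially in $n$.
\end{theorem}

\begin{IEEEproof}
By~\eqref{eq:outer}, only achievability is needed. Let $R\in\mc R(\Delta)\cap\mc P$. Lemma~\ref{lem:strict} provides a vector $r$ with
\begin{equation}
H(X_J|X_{J^c},S)<r(J)<H(X_J)\qquad\text{for all }J\ne\emptyset.\label{eq:strict}
\end{equation}
In particular, $r\in\mc P$ and every $r_j$ is positive. Fix an integer $q\ge2$, and put $\theta=1/q$ and $\rho=(1-\theta)R+\theta r\in\mc P$.

\emph{Outer code.} Let $\eta=\theta\min_jr_j$. Take a code with rates at most $R_j+\eta$ and distortions at most $\Delta_k+\eta$. Use it on $q-1$ consecutive blocks, and leave one further block undescribed. The resulting code has some length $b$ and distortions at most $\Delta_k+\eta+\theta d_{\max}$. Its outputs $F_j$ satisfy
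\[
H(F_j)/b\le(1-\theta)(R_j+\eta)\le\rho_j.
\]

\emph{Refinement.} Apply Lemma~\ref{lem:refine} to these $F_j$ and $\rho$, obtaining $t\in[0,1]^L$ and set functions $C_t\le\rho\le H_t$. Divide $n$ symbols into $N=\lfloor(1-\theta)n/b\rfloor$ blocks of length $b$ and a tail. Encoder $j$ forms a word $W_j$ consisting of
\begin{itemize}
\item its source symbols in each block $i\le t_jN$,
\item the output $F_j$ in each remaining block, and
\item its source symbols in the tail.
\end{itemize}
For every non-empty $J$,
\begin{align}
\tfrac1nH(W_J)&=(1-\theta)H_t(J)+\theta H(X_J)+o(1),\label{eq:top}\\
\tfrac1nH(W_J|W_{J^c},S^n)&\le(1-\theta)C_t(J)+\theta H(X_J|X_{J^c},S)+o(1).\label{eq:bot}
\end{align}

\emph{Binning.} Define
\begin{equation}
R^\theta=(1-\theta)\rho+\theta r=(1-\theta)^2R+\big(1-(1-\theta)^2\big)r.\label{eq:Rtheta}
\end{equation}
By Lemma~\ref{lem:refine} and~\eqref{eq:strict}, $R^\theta(J)$ lies strictly between the limits of the right-hand sides of~\eqref{eq:bot} and~\eqref{eq:top}. So both parts of Lemma~\ref{lem:bin} apply with $M_j=\lfloor2^{nR_j^\theta}\rfloor$. For some realization of the bins, the sum of $\V(p,\unif)$ and the probability of failing to recover $W_{[L]}$ is exponentially small. By~\eqref{eq:fano}, so is the divergence.

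From $W_{[L]}$, the receiver computes all outputs $F_j$ in all $N$ blocks and runs the outer decoder. The distortions are at most $\Delta_k+\eta+2\theta d_{\max}+o(1)$. Letting $\theta\to0$ shows that $R\in\mc U(\Delta)$.

Finally, let $R$ be an interior point. For small $\theta$, the point $\tilde R=r+(R-r)/(1-\theta)^2$ belongs to $\mc R(\Delta)\cap\mc P$. By~\eqref{eq:Rtheta}, the construction applied to $\tilde R$ has rate vector exactly $R$.
\end{IEEEproof}

Two dependent sources are anchored as soon as $I(X_1,X_2;S)>0$. For example, it suffices that the receiver sees one of them through an erasure channel with any erasure probability below one. Every point of $\mc P$ that is achievable in the ordinary sense without side information is then achievable with jointly near-uniform outputs.

\subsection{Two Sources without Side Information}
Now let $L=2$, write $(X,Y)$ for the sources, and let $S$ be constant. These sources are not anchored, so Theorem~\ref{thm:multi} does not apply.

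Theorems~2 and~3 of~\cite{VKB} address this case when $X$ and $Y$ have a non-trivial common part $U$. In the proof of their Theorem~2, the decoder searches a row of $2^{nR_x'}$ codewords, with $R_x'=I(X;Y|U)+\ve/2$. Uniqueness of the jointly typical codeword is inferred from $R_x'<I(X;Y)$. However, all codewords in the row are drawn conditionally on the $U$-codeword that $Y^n$ already determines. Each is jointly typical with $Y^n$ with probability about $2^{-nI(X;Y|U)}$, so the search returns exponentially many candidates. Their Theorem~3 depends on this step. We show that any repair would refute the following hypothesis.

\smallskip
\noindent\emph{Hypothesis IP:} There is $\eta>0$ such that, for all large $N$, every union of at most $2^{\eta N}$ rectangles in $\{0,1\}^N\times\{0,1\}^N$ differs from $\{(u,v):\ip uv\text{ is odd}\}$ on more than a fraction $\eta$ of all pairs.
\smallskip

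This is the distributional form of a linear lower bound on the Arthur-Merlin communication complexity of inner product; see~\cite{GPW} for the model. To our knowledge it is open. The best lower bound we know is $\Omega(\sqrt N)$, due to Kominers and Thaler, as reported in~\cite[Section~1.1]{Wun}.

Call a code an \emph{$\ve$-code} if the Hamming distortions of both sources and $\V(p,\unif)$ are all at most $\ve$. Its length and rates are unrestricted.

\begin{theorem}\label{thm:no}
Suppose that there is no side information, and that the matrix $\Q_{XY}$ has a $2\times2$ submatrix with positive entries and non-zero determinant.
\begin{itemize}
\item[(a)] For all sufficiently small $\ve>0$, no $\ve$-code has either of the following properties: (i) $\mc Y$ is an abelian group and the non-empty preimages under $f_2$ are the cosets of a subgroup of $\mc Y^n$; (ii) $\Prob[\hat Y^n\ne Y^n]\le\ve$.
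\item[(b)] If Hypothesis IP holds, then for all sufficiently small $\ve>0$ there is no $\ve$-code at all.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
If either conclusion fails, there are $\delta^3$-codes of the relevant kind along a sequence $\delta\to0$. Let $\Psi$, $N$, $\theta$, $\alpha$, $\beta$ and $\lambda>1$ be as in Lemma~\ref{lem:rect}. Call a pair $(u,v)$ \emph{accurate} if it satisfies~\eqref{eq:acc}.

(a) Choose $(u,v)$ and $i\in[N]$ uniformly, and let $v^i$ be $v$ with bit $i$ flipped. Each rectangle in $\Psi$ depends on at most $2\delta N/\theta$ bits of $v$, and all coefficients are non-negative. Averaging over $i$ therefore gives
\begin{equation}
\E\Big[\Big(1-\frac{\Psi(u,v^i)}{\Psi(u,v)}\Big)^+\Big]\le\frac{2\delta}\theta.\label{eq:flip}
\end{equation}
The flip multiplies $\alpha^{|u|}\beta^{|v|}\lambda^{\ip uv}$ by $(\beta\lambda^{u_i})^{1-2v_i}$. For at least one of the four values of $(u_i,v_i)$, this factor is at most $\lambda^{-1/2}$. With probability at least $\frac14-28\delta$, that value occurs and both $(u,v)$ and $(u,v^i)$ are accurate. The left-hand side of~\eqref{eq:flip} is thus at least $\frac14(1-\lambda^{-1/2})-o(1)$, a contradiction.

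(b) Let $\Lambda(u,v)=\Psi(u,v)\alpha^{-|u|}\beta^{-|v|}$. Splitting each rectangle according to $|u|$ and $|v|$ shows that $\Lambda$ is a non-negative combination of $K=2^{o(N)}$ rectangle indicators. For small $\delta$, $\Lambda(u,v)$ is within a factor $\lambda^{1/4}$ of $\lambda^{\ip uv}$ at every accurate pair.

Fix a positive integer $s$. For each $t\in\{0,\dots,N\}$, expand
\[
\lambda^{s(1/2-t)}\Lambda(u,v)^s=\sum_{l=1}^{K^s}c_{t,l}\,\mathbf 1\{(u,v)\in B_l\},
\]
where the $B_l$ are rectangles and $c_{t,l}\ge0$. Keep each $B_l$ independently with probability $1-\exp(-c_{t,l})$, and let $A_t$ be the union of those kept. Then $\Prob[(u,v)\notin A_t]=\exp(-\lambda^{s(1/2-t)}\Lambda(u,v)^s)$. At an accurate pair,
\begin{align}
\Prob[(u,v)\notin A_t]&\le\exp(-\lambda^{s/4})&&\text{if }\ip uv=t,\label{eq:compl}\\
\Prob[(u,v)\in A_t]&\le\lambda^{s(3/4-k)}&&\text{if }\ip uv=t-k,\ k\ge1.\label{eq:sound}
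\end{align}
Define
\[
A=\bigcup_{t\text{ odd}}\ \bigcup_{w=t}^N\{(u,v):|u|=w,\ (u,v)\in A_t,\ (u,\bar v)\in A_{w-t}\}.
\]
This is a union of at most $(N+1)^2K^{2s}=2^{o(N)}$ rectangles.

Suppose that $(u,v)$ and $(u,\bar v)$ are both accurate, which excludes at most a fraction $28\delta$ of the pairs. Note that $\ip u{\bar v}=|u|-\ip uv$. If $\ip uv$ is odd, then by~\eqref{eq:compl} the pair is outside $A$ with probability at most $2\exp(-\lambda^{s/4})$. If $\ip uv$ is even, every odd $t$ satisfies either $t>\ip uv$ or $|u|-t>\ip u{\bar v}$. By~\eqref{eq:sound}, the pair is then in $A$ with probability at most $2\sum_{k\ge1}\lambda^{s(3/4-k)}$.

Given $\eta>0$, choose $s$ so that both bounds are at most $\eta/2$. For all small $\delta$, some realization of $A$ uses at most $2^{\eta N}$ rectangles and errs on at most a fraction $\eta$ of the pairs. Since $N\to\infty$, Hypothesis IP fails.
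\end{IEEEproof}

The assumption of Theorem~\ref{thm:no} holds for every dependent pair with full support. It still holds after an independent common bit is appended to both sources. Under Hypothesis IP, $\mc U(\Delta)$ is empty for such sources at small positive Hamming distortions. The statement of~\cite[Theorem~3]{VKB} would then fail even inside $\mc P$, and the anchoring assumption could not be dropped from Theorem~\ref{thm:multi}.

In the other direction, common information is not necessary. The following dependent pair has none.

\begin{theorem}\label{thm:bec}
Let $X$ be a uniform bit, and let $Y$ be the output of an erasure channel with input $X$ and erasure probability $\tau\in(0,1)$. With Hamming distortions and no side information,
\[
\mc U(0,0)=\{(R_1,\,1+h(\tau)-R_1):\tau\le R_1\le1\}.
\]
\end{theorem}
\begin{IEEEproof}
The region $\mc R(0,0)$ is the Slepian-Wolf region, so~\eqref{eq:outer} gives the converse.

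Fix $R_1\in[\tau,1]$ and $\ve>0$, and let $k=\lceil n\min\{R_1+\ve,1\}\rceil$. There is a binary $k\times n$ matrix $G$ of rank $k$ whose columns at the erased positions are independent with probability $1-o(1)$. Indeed, a uniform matrix has rank $k$ with probability above $1/4$, and its average failure probability is $o(1)$. Call an erasure pattern \emph{regular} if those columns are independent and its probability $\pi$ satisfies $|\frac1n\log\frac1\pi-h(\tau)|\le\ve/2$. The pattern is regular with probability $1-o(1)$.

For a regular pattern, extend the erased columns to a basis consisting of $k$ columns, and let $I$ be the other $n-k$ positions. The first encoder sends $GX^n$. The second sends the symbols of $X^n$ in $I$, which it observes. These $n$ bits are a bijective function of $X^n$, so they are exactly uniform given the pattern. For other patterns, the second encoder sends a fixed message.

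It remains to send the pattern. Let $M_0=2^{\lceil n(h(\tau)+\ve)\rceil}$, and reserve $\lfloor M_0\pi\rfloor$ indices of $[M_0]$ for each regular pattern of probability $\pi$. This count lies between $2^{n\ve/2}-1$ and $2^{3n\ve/2+1}$. The second encoder extracts a near-uniform seed of $\lceil2n\ve\rceil$ bits from the erasure pattern of $\lceil3n\ve/h(\tau)\rceil$ further symbols, using Lemma~\ref{lem:bin}(b). It reduces the seed modulo the count to select a reserved index, and sends that index. With an exactly uniform seed, each reserved index would be selected with probability $(1+o(1))/M_0$. Hence the outputs are jointly near-uniform, and they determine the first $n$ source pairs with probability $1-o(1)$. Let $n\to\infty$ and then $\ve\to0$.
\end{IEEEproof}

\section{Required Results}\label{sec:req}
\begin{lemma}\label{lem:est}
In the setting of Section~\ref{sec:WZ}, fix $r\ge0$ and $\gamma>0$. For all large $n$:
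\begin{itemize}
\item[(a)] there is an estimator $\psi$ such that every typical type class contains at least $2^{n(H(X)-r-2\gamma)}$ words $x$ with $e_\psi(x)\le\D(r)+3\gamma$;
\item[(b)] every estimator $\psi$ satisfies $\Prob[X^n\text{ is typical and }e_\psi(X^n)\le\D(r)-\gamma]\le2^{-nr}$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
A typical word can be moved into any given typical type class by changing at most $n^{2/3}$ symbols. Such a change, or its inverse, is described by $o(n)$ bits.

(a) Take a code of some fixed length $b$, with rate at most $r+\gamma$ and distortion at most $\D(r)+\gamma$. Apply it to $\lfloor n/b\rfloor$ blocks, and reconstruct the remaining symbols by a constant. Each of the at most $2^{n(r+\gamma)}$ message strings defines an estimator. By the law of large numbers, with probability at least $1/2$ the word $X^n$ is typical and the estimator $\psi$ of its own message string has $e_\psi(X^n)\le\D(r)+2\gamma$. So a single $\psi$ meets this bound on a set of typical words of probability at least $2^{-n(r+\gamma)-1}$. That set has at least $2^{n(H(X)-r-\gamma)-o(n)}$ elements.

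Move these words into a given typical class. The map is at most $2^{o(n)}$-to-one. Since $\psi$ acts blockwise, each changed symbol alters $e_\psi$ by at most $bd_{\max}/n$. This proves (a).

(b) Suppose the bound fails for infinitely many $n$. For each such $n$, the set $G=\{x:e_\psi(x)\le\D(r)-\gamma\}$ contains more than a fraction $2^{-nr}$ of some typical class $T$. Draw $\lceil n2^{nr}\rceil$ independent uniform permutations $\sigma_l$. A given word of $T$ lies in no $\sigma_lG$ with probability at most $\exp(-n)$.

To encode a typical $x$, move it to $x'\in T$, and send the change together with an index $l$ such that $x'\in\sigma_lG$. The receiver resamples its side information from $\Q_{S|X}(\cdot|x'_i)$ at each changed position $i$, and applies $\psi^{\sigma_l}$. The rate is $r+o(1)$ and the average distortion is at most $\D(r)-\gamma+o(1)$. Fixing the permutations and the receiver's randomness gives deterministic codes with these parameters, contrary to the continuity of $\D$.
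\end{IEEEproof}

The next two lemmas use the greedy vertices and the tight sets of a polymatroid, both standard since~\cite{Edmonds}.

\begin{lemma}\label{lem:strict}
For anchored sources, some $r\in\mathbb R^L$ satisfies~\eqref{eq:strict}.
\end{lemma}
\begin{IEEEproof}
For an ordering of $S,X_1,\dots,X_L$, let $r_j$ be the entropy of $X_j$ given its predecessors. The chain rule gives $H(X_J|X_{J^c},S)\le r(J)\le H(X_J)$. The upper bound is attained when the sources in $J$ come first, and the lower bound when they come last. The two bounds differ by $I(X_J;X_{J^c},S)>0$. The average over all orderings therefore satisfies every inequality strictly.
\end{IEEEproof}

\begin{lemma}\label{lem:refine}
Let $F_j$ be a function of $X_j^b$, and let $\rho\in\mc P$ satisfy $\rho_j\ge H(F_j)/b$ for all $j$. For $t\in[0,1]^L$ and $u\in(0,1]$, let $V_j^u=X_j^b$ if $u\le t_j$, and $V_j^u=F_j$ otherwise. Put
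\[
H_t(J)=\frac1b\int_0^1H(V_J^u)\,du,\qquad
C_t(J)=H_t([L])-H_t(J^c)=\frac1b\int_0^1H(V_J^u|V_{J^c}^u)\,du.
\]
Then some $t$ satisfies $C_t(J)\le\rho(J)\le H_t(J)$ for all $J$.
\end{lemma}
\begin{IEEEproof}
Each $C_t(J)$ is continuous in $t$. The set of $t$ with $C_t(J)\le\rho(J)$ for all $J$ is therefore compact, and it contains $0$. Choose $t$ in this set maximizing $\sum_jt_j$. Call $J$ \emph{tight} if $C_t(J)=\rho(J)$. The function $\rho-C_t$ is non-negative and submodular, so a union of tight sets is tight. Let $J_*$ be the largest tight set, which may be empty.

Suppose that $j\notin J_*$ and $t_j<1$. No set containing $j$ is tight, so a small increase of $t_j$ preserves the constraints of those sets. For a set $J$ not containing $j$, the increase only refines the conditioning, and cannot raise $C_t(J)$. This contradicts the choice of $t$.

Hence $t_j=1$ outside $J_*$, and so $H_t(J_*^c)=H(X_{J_*^c})\ge\rho(J_*^c)$. It follows that
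\[
\rho([L])\le C_t(J_*)+H_t(J_*^c)=H_t([L]).
\]
For every $J$, we conclude that $\rho(J)=\rho([L])-\rho(J^c)\le H_t([L])-C_t(J^c)=H_t(J)$.
\end{IEEEproof}

The two parts of the next lemma are known~\cite{SW},~\cite[Theorem~1]{YAG}. We prove them in the form used above.

\begin{lemma}\label{lem:bin}
Let $(W_1,\dots,W_L,S^n)$ consist of at most $n$ independent blocks, each having one of finitely many fixed pmfs. Map every value of every $W_j$ independently and uniformly into $[M_j]$. Fix $\gamma>0$.
\begin{itemize}
\item[(a)] If $\log M_J\ge H(W_J|W_{J^c},S^n)+2\gamma n$ for all $J\ne\emptyset$, then $W_{[L]}$ can be recovered from the bin indices and $S^n$ with exponentially small average error probability.
\item[(b)] If $\log M_J\le H(W_J)-2\gamma n$ for all $J\ne\emptyset$, then the joint pmf $p$ of the bin indices has exponentially small $\E\,\V(p,\unif)$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
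Write $P$ for the pmf of $(W_{[L]},S^n)$ and for its marginals and conditionals.

(a) The decoder looks in the given bins for a tuple $w$ with $P(w_J|w_{J^c},S^n)\ge2^{\gamma n}/M_J$ for all $J\ne\emptyset$. By Hoeffding's inequality, the true tuple qualifies except with exponentially small probability. At most $M_J2^{-\gamma n}$ qualifying tuples differ from it in exactly the components $J$. Each lies in the same bins with probability $1/M_J$. These competitors contribute at most $2^{L-\gamma n}$ to the error probability.

(b) Restrict $P$ to the tuples with $P(w_J)\le2^{-\gamma n}/M_J$ for all $J\ne\emptyset$. By Hoeffding's inequality, this removes an exponentially small mass $\kappa$. Let $M=M_{[L]}$, and let $p'(m)$ be the remaining mass in the bin tuple $m$, so that $\E\,p'(m)=(1-\kappa)/M$. Tuples that agree in no component are binned independently. Two tuples that agree exactly on $J\ne\emptyset$ both land in $m$ with probability $M_J/M^2$, and such pairs have total mass at most $2^{-\gamma n}/M_J$. Hence $p'(m)$ has variance at most $2^{L-\gamma n}/M^2$, and $\E\,\V(p,\unif)\le2\kappa+2^{(L-\gamma n)/2}$.
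\end{IEEEproof}

\begin{lemma}\label{lem:rect}
Under the assumptions of Theorem~\ref{thm:no}, there are constants $\theta,\alpha,\beta>0$ and $\lambda>1$ with the following property. Given $\delta^3$-codes along a sequence $\delta\to0$, there are, for small $\delta$, integers $N\to\infty$ and positive functions $\Psi$ on $\{0,1\}^N\times\{0,1\}^N$ such that:
\begin{itemize}
\item[1)] $\Psi$ is a non-negative combination of $2^{o(N)}$ rectangle indicators;
\item[2)] all but a fraction $14\delta$ of the pairs $(u,v)$ satisfy
\begin{equation}
\Big|\frac{\Psi(u,v)}{\alpha^{|u|}\beta^{|v|}\lambda^{\ip uv}}-1\Big|\le2\delta;\label{eq:acc}
\end{equation}
\item[3)] if the code has property (i) or (ii) of Theorem~\ref{thm:no}(a) with $\ve=\delta^3$, each of these indicators depends on at most $2\delta N/\theta$ bits of $v$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Label the rows and columns of the given submatrix by $0$ and $1$ so that
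\[
\lambda=\frac{\Q(0,1)\Q(1,0)}{\Q(0,0)\Q(1,1)}>1.
\]
Let $\theta$ be its smallest entry, $\alpha=\Q(0,0)/\Q(1,0)$ and $\beta=\Q(0,0)/\Q(0,1)$. Then
\begin{equation}
\Q(0,0)/\Q(a,b)=\alpha^a\beta^b\lambda^{ab}\qquad\text{for }a,b\in\{0,1\}.\label{eq:factor}
\end{equation}

\emph{The mass near a source word.} Write $z=(x,y)$, $Z=(X^n,Y^n)$, $F(z)=(f_1(x),f_2(y))$ and $M=M_1M_2$. Let $\Phi(z)$ be the total probability of all $z'=(x',y')$ with $F(z')=F(z)$ that differ from $z$ in at most $\delta n$ positions. If the code has property (ii), count only those $z'$ with $y'=y$.

Let $Z'$ be a conditionally independent copy of $Z$ given $F(Z)$. The two words have the same reconstruction, so their expected Hamming distance is at most $4\delta^3n$. Under (ii), their $Y$-parts differ with probability at most $2\delta^3$. By Markov's inequality and near-uniformity, respectively,
\[
\E\Big[1-\frac{\Phi(Z)}{p(F(Z))}\Big]\le6\delta^2,\qquad
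\E\Big|1-\frac1{Mp(F(Z))}\Big|\le\delta^3.
\]
Both non-negative quantities inside the expectations are therefore at most $\delta$, except with probability $7\delta$. For $\delta\le1/2$, this gives
\begin{equation}
\Prob\big[\,|M\Phi(Z)-1|>2\delta\,\big]\le7\delta.\label{eq:flat}
\end{equation}

The lengths $n$ tend to infinity. Otherwise, along a subsequence, $\delta n<1$ and $7\delta$ is below every positive value of $\Q^{\otimes n}$. Then~\eqref{eq:flat} gives $|M\Q^{\otimes n}(z)-1|\le2\delta$ on the whole support, which is impossible for small $\delta$ because $\lambda\ne1$.

\emph{Rectangles.} Describe $z'$ by the set $B$ of positions at which it differs from $z$, together with the strings $\zeta=z_B$ and $\zeta'=z'_B$. On the support of $\Q^{\otimes n}$,
\begin{equation}
\frac{M\Phi(z)}{\Q^{\otimes n}(z)}=M\sum_{B,\zeta,\zeta'}\ \prod_{i\in B}\frac{\Q(\zeta_i')}{\Q(\zeta_i)}\;
\mathbf 1\{z_B=\zeta,\ f_1(x')=f_1(x),\ f_2(y')=f_2(y)\}.\label{eq:rect}
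\end{equation}
Here $|B|\le\delta n$, the letters $\zeta_i\ne\zeta'_i$ range over the support of $\Q$, and $(x',y')$ is $z$ with $\zeta'$ substituted on $B$. Under (ii), $\zeta$ and $\zeta'$ have the same $Y$-part.

Since $x'$ depends only on $x$, and $y'$ only on $y$, each indicator is that of a rectangle. The number of terms is at most $2^{nh(\delta)}(|\mc X||\mc Y|)^{2\delta n}=2^{o(n)}$. The term $B=\emptyset$ makes the sum positive. Given $z_B=\zeta$, the condition $f_2(y')=f_2(y)$ is decided by $(B,\zeta,\zeta')$ under (i), and always holds under (ii). In these two cases, the indicator depends on $y$ only through $y_B$.

\emph{Restriction.} Write $\Q=\theta\,\unif(\{0,1\}^2)+(1-\theta)\Q'$, where $\Q'$ is a pmf. Generate $Z$ from this mixture, and let $I$ be the set of positions drawn from the first component. For large $n$, $\Prob[|I|\ge\theta n/2]\ge1/2$. We can therefore fix a set $I$ of size $N\ge\theta n/2$, and the symbols outside $I$, so that the event in~\eqref{eq:flat} has conditional probability at most $14\delta$.

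The symbols in $I$ form a uniform pair $(u,v)$. By~\eqref{eq:factor}, $1/\Q^{\otimes n}(z)=c\,\alpha^{|u|}\beta^{|v|}\lambda^{\ip uv}$ for some $c>0$ not depending on $(u,v)$. The restriction of~\eqref{eq:rect}, divided by $c$, is the required function $\Psi$.
\end{IEEEproof}

\end{document}
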